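\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\U}{\mathbf{U}}
\newcommand{\F}{\mathcal{F}_{\mathbf{L},\mathbf{U}}(\mathbb{R}^D)}

\title{A corrected and elementary convergence analysis\\
of the cyclic block coordinate descent method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cyclic block coordinate descent (BCD) method for convex functions with $p$
blocks, block Lipschitz constant $L_c$ and level set radius $R$. Shi and
Liu~\cite{shi} state that the error after $k$ cycles is at most $pL_cR^2/(4(k+1)p+2)$.
This statement cannot be proved, because it is false for every $p$ and $k$. Correcting
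its iteration index makes it true for $p=1$, but we show that it remains false for every
$p\ge9$. In its place we prove the bound $p(p+1)L_cR^2/(k+2p(p+1))$ in half a page,
without semidefinite programming. Explicit examples show that this bound is optimal up to
an absolute constant, for all $p$ and $k$.
\end{abstract}

\section{Introduction and problem statement}

We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^D} f(x),
\end{equation}
where $f$ is convex and differentiable. Split the identity matrix into column blocks,
$\mathbf{I}_D=[\U_1,\dots,\U_p]$ with $\U_i\in\mathbb{R}^{D\times D_i}$, and write
$\nabla_if=\U_i^\top\nabla f$. We make two assumptions.
\begin{itemize}
\item There are constants $L_1,\dots,L_p>0$ such that, for all $x$, $h$ and $i$,
\begin{equation}\label{eq:lip}
\|\nabla_if(x+\U_ih)-\nabla_if(x)\|\le L_i\|h\|.
\end{equation}
\item The set $X_*(f)$ of minimizers is not empty. The minimum value is denoted by $f_*$.
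\end{itemize}
Let $\F$ be the class of such functions. BCD methods are attractive for large instances
of~\eqref{eq:problem} because each update touches only one block. Random block selection
was analyzed by Nesterov~\cite{nesterov12}. Our subject is the cyclic rule.

\begin{algorithm}[H]
\caption{Cyclic BCD}\label{alg:bcd}
\textbf{Input}: $x_0\in\mathbb{R}^D$.

For $k=0,1,\dots$, put $x_k^0=x_k$, compute
\[
x_k^i=x_k^{i-1}-\frac1{L_i}\U_i\nabla_if(x_k^{i-1}),\qquad i=1,\dots,p,
\]
and put $x_{k+1}=x_k^p$.
\end{algorithm}

Throughout, $\delta_k=f(x_k)-f_*$, the smallest and largest $L_i$ are $L_{\min}$ and
$L_{\max}$, and
\[
R=R(x_0)=\sup\{\|x-x_*\|:\ f(x)\le f(x_0),\ x_*\in X_*(f)\}.
\]
We assume $0<R<\infty$, since otherwise there is nothing to bound. If $\nabla f$ is
$L$-Lipschitz, Beck and Tetruashvili~\cite{beck} proved
\begin{equation}\label{eq:beck}
\delta_k\le 4L_{\max}\bigl(1+pL^2/L_{\min}^2\bigr)\frac{R^2}{k+8/p}.
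\end{equation}
When all $L_i$ equal $L_c$, one can take $L=pL_c$, and the constant in~\eqref{eq:beck} is
of order $p^3$. Sun and Hong~\cite{sunhong} lowered the order to $p^2$ for twice
differentiable functions with scalar blocks. Sun and Ye~\cite{sunye} showed that, on
strongly convex quadratics, the cyclic rule can be slower than the random rule by a factor
of order $p^2$.

For equal constants $L_i=L_c$, the Performance Estimation Problem (PEP) of Drori and
Teboulle~\cite{drori} asks for the value
\begin{equation}\label{eq:pep}
W_p(k)=\sup\Bigl\{\frac{f(x_k)-f_*}{L_cR^2(x_0)}:\ f\in\F,\
x_k\text{ generated from }x_0\text{ by Algorithm~\ref{alg:bcd}}\Bigr\}.\tag{P}
\end{equation}
By scaling, it does not depend on $L_c$. We omit the block sizes from the notation because
all our estimates hold for every choice of them. For equal block sizes, Theorem~3.1 of Shi
and Liu~\cite{shi} asserts that
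\begin{equation}\label{eq:printed}
W_p(k)\le\frac{p}{4(k+1)p+2}.
\end{equation}
Their derivation concerns $x_k^p=x_{k+1}$ rather than $x_k$, so the intended statement is
presumably the weaker one,
\begin{equation}\label{eq:intended}
W_p(k)\le\frac{p}{4kp+2}\qquad(k\ge1).
\end{equation}

Kamri, Glineur, Hendrickx and Necoara~\cite{kamri} have already reported that the theorem
is false. Their lower bound is $p/(4kp+2)$, measured against $\|x_0-x_*\|^2$, and it uses
functions for which $R(x_0)=\infty$ when $p\ge2$. It therefore does not rule
out~\eqref{eq:intended}, nor a bound on $kW_p(k)$ that is independent of $p$.

We rule out both, so the theorem of~\cite{shi} has no proof at full strength. What we
prove instead is that, for all $p\ge1$ and $k\ge0$,
\begin{equation}\label{eq:twosided}
\frac1{8+320\,k/p^2}\ \le\ W_p(k)\ \le\ \frac1{2+k/(p^2+p)}.
\end{equation}
Section~\ref{sec:lower} gives the counterexamples and the lower bound.
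Section~\ref{sec:upper} gives the upper bound, for arbitrary $L_i$ and $D_i$.

\subsection{Lemmas}

Put $E(y,x)=f(y)-f(x)-\ve{\nabla f(x)}{y-x}$, which is nonnegative by convexity. The first
lemma controls the effect of a move in one block on the gradient in another.

\begin{lemma}\label{lem:cross}
Let $f\in\F$. For all $x,y,h$ and all blocks $i,j$,
\begin{align}
E(x+\U_jh,x)&\le\tfrac12L_j\|h\|^2,\label{eq:a}\\
\|\nabla_if(y)-\nabla_if(x)\|^2&\le2L_i\,E(y,x),\label{eq:b}\\
\|\nabla_if(x+\U_jh)-\nabla_if(x)\|&\le\sqrt{L_iL_j}\,\|h\|.\label{eq:c}
\end{align}
\end{lemma}

The second lemma bounds the initial error.

\begin{lemma}\label{lem:start}
Let $f\in\F$. Then $\delta_0\le\frac12L_{\min}R^2$.
\end{lemma}

Both are proved in Appendix~\ref{app:lemmas}. Lemma~\ref{lem:cross} is not new.
Inequality~\eqref{eq:a} is in~\cite{nesterov12}. Inequality~\eqref{eq:b} is the block form
of a textbook estimate~\cite[Theorem~2.1.5]{nesterov04} and appears in~\cite{shi,kamri}.
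Versions of~\eqref{eq:c} appear in~\cite{sunhong,pairs}.

\section{Feasible points of the PEP}\label{sec:lower}

Every function and starting point gives a lower bound on~\eqref{eq:pep}. We use two
examples, both with $L_c=1$, $X_*(f)=\{0\}$ and $f_*=0$.

\paragraph{A Huber function.}
This is the example of~\cite{drori} for the gradient method. Fix $k\ge0$, put
$\varepsilon=1/(2k+1)$, and let
\[
f(x)=\begin{cases}\frac12\|x\|^2,&\|x\|\le\varepsilon,\\
\varepsilon\|x\|-\frac12\varepsilon^2,&\|x\|\ge\varepsilon.\end{cases}
\]
The function is convex, and its gradient is the projection onto the ball of radius
$\varepsilon$, so~\eqref{eq:lip} holds with $L_i=1$. Start at the first coordinate vector
$e_1$. The level set is the unit ball, so $R=1$. Each of the first $k$ cycles subtracts
$\varepsilon e_1$. Hence $x_k=(k+1)\varepsilon e_1$ and $f(x_k)=(k+\frac12)\varepsilon^2$,
which gives
\begin{equation}\label{eq:huber}
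W_p(k)\ge\frac1{4k+2}>\frac{p}{4(k+1)p+2}.
\end{equation}

\paragraph{A quadratic function.}
The next function is that of Sun and Ye~\cite{sunye}. They analyze the spectrum of the
iteration matrix. For our purpose it is enough to compute one cycle.

Let $p\ge3$ and $0<\mu<1$. Let $w$ have a one in the first coordinate of each block and
zeros elsewhere, and put
\[
f(x)=\frac\mu2\|x\|^2+\frac{1-\mu}2\ve{w}{x}^2 .
\]
The diagonal blocks of the Hessian have norm one, so~\eqref{eq:lip} holds with $L_i=1$.
Coordinates outside the support of $w$ will start at zero, and then they stay at zero.
We discard them and regard the iterates as vectors in $\mathbb{R}^p$.

The second derivative along each remaining coordinate is one. Each update therefore
minimizes $f$ exactly in its coordinate, and lowers $f$ by half the square of the step.
A cycle is a linear map $T$ that moves each coordinate once, so
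\begin{equation}\label{eq:energy}
f(x)-f(Tx)=\tfrac12\|x-Tx\|^2 .
\end{equation}
We also have
\begin{equation}\label{eq:zerosum}
f(x)\ge\tfrac\mu2\|x\|^2,\quad\text{with equality if the entries of $x$ sum to zero.}
\end{equation}

Let $v_i=\sin(2\pi i/p)$, $v=(v_1,\dots,v_p)\ne0$ and $\sigma=2-2\cos(2\pi/p)$. Then
$v_0=v_p=0$, $\sum_{i=1}^pv_i=0$ and $\sigma\le4\pi^2/p^2<40/p^2$. Multiplying
$v_{i-1}+v_{i+1}=(2-\sigma)v_i$ by $v_i$ and summing over a period gives
$2\sum_iv_iv_{i-1}=(2-\sigma)\|v\|^2$. Thus, for every real $t$,
\begin{equation}\label{eq:norms}
\sum_{i=1}^p(v_i-tv_{i-1})^2=\bigl((1-t)^2+t\sigma\bigr)\|v\|^2 .
\end{equation}
Start at $x_0=(v_i-\mu v_{i-1})_{i=1}^p$. Its entries sum to zero, so~\eqref{eq:zerosum}
and~\eqref{eq:norms} give
\begin{equation}\label{eq:radius}
f(x_0)=\tfrac\mu2R^2,\qquad
R^2=\|x_0\|^2=\bigl((1-\mu)^2+\mu\sigma\bigr)\|v\|^2 .
\end{equation}

In the first cycle, update $i$ subtracts $\mu(v_i-v_{i-1})$ from entry $i$, which becomes
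$(1-\mu)v_i$. Indeed, after the first $i$ of these changes the entries sum to $-\mu v_i$.
The $i$th partial derivative is then $\mu(1-\mu)v_i+(1-\mu)(-\mu v_i)=0$, so by induction
these changes are the exact coordinate minimizations.

Now let $d_m=x_m-x_{m+1}$. The entries of $d_0=\mu(v_i-v_{i-1})_{i=1}^p$ sum to zero, and
$\|d_0\|^2=\mu^2\sigma\|v\|^2$ by~\eqref{eq:norms}. By linearity $d_m=T^md_0$. Since $T$
does not increase $f$, \eqref{eq:zerosum} gives
\[
\tfrac\mu2\|d_m\|^2\le f(d_m)\le f(d_0)=\tfrac\mu2\|d_0\|^2 .
\]
By~\eqref{eq:energy}, no cycle gains more than the first one, so
$f(x_k)\ge f(x_0)-\frac k2\mu^2\sigma\|v\|^2$. As $\|v\|^2\le R^2/(1-\mu)^2$
by~\eqref{eq:radius}, we obtain
\begin{equation}\label{eq:mu}
W_p(k)\ge\frac\mu2\Bigl(1-\frac{k\mu\sigma}{(1-\mu)^2}\Bigr)\qquad(p\ge3,\ 0<\mu<1).
\end{equation}
Choose $\mu=1/(2+2k\sigma)$. Then $(1-\mu)^2\ge1-2\mu=2k\mu\sigma$, and hence
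\begin{equation}\label{eq:sigma}
W_p(k)\ge\frac\mu4=\frac1{8+8k\sigma}\qquad(p\ge3).
\end{equation}

\begin{theorem}\label{thm:lower}
For all $p\ge1$, all $k\ge0$ and all block sizes,
\[
W_p(k)\ge\max\Bigl\{\frac1{4k+2},\ \frac1{8+320\,k/p^2}\Bigr\}.
\]
The bound~\eqref{eq:printed} fails for every $p$ and $k$. The bound~\eqref{eq:intended}
fails whenever $p\ge9$ and $k\ge32$, and whenever $p\ge31$ and $k\ge1$.
\end{theorem}

\begin{proof}
The first term and the failure of~\eqref{eq:printed} are~\eqref{eq:huber}. For $p\ge3$ the
second term follows from~\eqref{eq:sigma} and $\sigma<40/p^2$. For $p\le2$ it is smaller
than the first term.

To refute~\eqref{eq:intended} it suffices to show $W_p(k)\ge1/(4k)$. If $p\ge9$, then
$\sigma\le2-2\cos(2\pi/9)<15/32$, so $8+8k\sigma<4k$ for $k\ge32$. If $p\ge31$, then
$\sigma<1/24$, so $8+8k\sigma<4k$ for $k\ge3$. For $p\ge31$ and $k=1,2$,
take $\mu=2/3$ in~\eqref{eq:mu} to get $W_p(k)>\frac13(1-k/4)\ge1/(4k)$.
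\end{proof}

\begin{remark}
The argument of~\cite{shi} breaks where it minimizes the Lagrangian over rank-one matrices
only. This overestimates the dual function, whereas weak duality needs a lower estimate.
Lemma~1.2 there claims that $\operatorname{tr}(AX^\top BX+2ba^\top X)$ has the same
infimum over all $X$ as over $X=\xi b^\top$. For $A=\operatorname{diag}(1,2)$,
$B=\mathbf{I}_2$, $a=(1,0)^\top$ and $b=(1,1)^\top$, the two infima are $-3/2$ and $-4/3$.
\end{remark}

\section{Corrected bound of BCD}\label{sec:upper}

We return to arbitrary $L_1,\dots,L_p$ and put $S=\sum_{i=1}^p iL_i$. As
in~\cite{beck,sunhong}, we compare the decrease in one cycle with the gradient at its
start. Using~\eqref{eq:c} for this comparison removes the need for the global Lipschitz
constant in~\cite{beck} and for the Hessians in~\cite{sunhong}.

Fix a cycle $k$ and let $s_j=\|\nabla_jf(x_k^{j-1})\|/\sqrt{L_j}$. Update $j$ has length
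$s_j/\sqrt{L_j}$, and by~\eqref{eq:a} it lowers $f$ by at least $s_j^2/2$. Hence
\begin{equation}\label{eq:descent}
s_1^2+\dots+s_p^2\le2(\delta_k-\delta_{k+1}).
\end{equation}
For each block $i$ we have
\begin{equation}\label{eq:telescope}
\nabla_if(x_k)=\nabla_if(x_k^{i-1})
-\sum_{j<i}\bigl(\nabla_if(x_k^j)-\nabla_if(x_k^{j-1})\bigr).
\end{equation}
The first term has norm $\sqrt{L_i}\,s_i$. By~\eqref{eq:c}, term $j$ of the sum has norm
at most $\sqrt{L_i}\,s_j$. The Cauchy--Schwarz inequality and~\eqref{eq:descent} give
\[
\|\nabla_if(x_k)\|^2\le L_i(s_1+\dots+s_i)^2\le2iL_i(\delta_k-\delta_{k+1}),
\]
and summing over $i$,
\begin{equation}\label{eq:cycle}
\|\nabla f(x_k)\|^2\le2S(\delta_k-\delta_{k+1}).
\end{equation}
By~\eqref{eq:descent}, $f(x_k)\le f(x_0)$. For $x_*\in X_*(f)$, convexity therefore gives
$\delta_k\le\ve{\nabla f(x_k)}{x_k-x_*}\le R\|\nabla f(x_k)\|$. As long as
$\delta_{k+1}>0$, it follows that
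\[
\frac1{\delta_{k+1}}-\frac1{\delta_k}
\ge\frac{\delta_k-\delta_{k+1}}{\delta_k^2}\ge\frac1{2SR^2}.
\]
Summing over the cycles and using Lemma~\ref{lem:start}, we find that either $\delta_k=0$
or
\[
\frac1{\delta_k}\ge\frac2{L_{\min}R^2}+\frac k{2SR^2}.
\]
This proves the following theorem.

\begin{theorem}\label{thm:upper}
Let $f\in\F$, let $x_0,x_1,\dots$ be the iterates of Algorithm~\ref{alg:bcd}, and let
$S=\sum_iiL_i$. For all $k\ge0$,
\[
f(x_k)-f_*\le\frac{2S\,R^2(x_0)}{k+4S/L_{\min}}.
\]
In particular, if $L_1=\dots=L_p=L_c$, then
\[
f(x_k)-f_*\le\frac{p(p+1)\,L_cR^2(x_0)}{k+2p(p+1)}.
\]
\end{theorem}

\begin{remark}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give~\eqref{eq:twosided}, whose two sides
differ by a factor of at most $640$. For large $k$, Theorem~\ref{thm:upper} improves
on~\eqref{eq:beck} with $L=pL_c$ by a factor of about $4p$. By Theorem~\ref{thm:lower},
no valid bound can gain more than $O(p)$, in contrast with the factor $16p^3$ stated
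in~\cite{shi}. Moreover, if $p\to\infty$ and $k/p^2\to0$, then~\eqref{eq:mu} with $\mu$
close to one shows that $W_p(k)\to1/2$. In this regime the upper bound is asymptotically
exact.
\end{remark}

\begin{remark}
If $\nabla f$ is $L$-Lipschitz, $S$ may be replaced by
$(\sqrt{L_{\max}}+\sqrt{(p-1)L})^2$, which grows linearly in $L$. To see this, combine
\eqref{eq:b} for the partition into a single block with~\eqref{eq:a}, obtaining
$\|\nabla f(x_k^j)-\nabla f(x_k^{j-1})\|\le\sqrt L\,s_j$.
Stacking~\eqref{eq:telescope} over $i$ gives
\[
\|\nabla f(x_k)\|\le\Bigl(\sum_iL_is_i^2\Bigr)^{1/2}+\sqrt L\sum_{j<p}s_j
\le\bigl(\sqrt{L_{\max}}+\sqrt{(p-1)L}\bigr)\Bigl(\sum_js_j^2\Bigr)^{1/2}.
\]
So~\eqref{eq:cycle} holds with the new constant, and the rest of the proof is unchanged.
\end{remark}

\section{Numerical illustration}

The failure of~\eqref{eq:intended} can be checked by hand after one cycle. In the
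quadratic example take $p=40$ and $\mu=2/3$, so that $\sigma\approx0.0246$. Then
$x_1=v/3$, and~\eqref{eq:zerosum} and~\eqref{eq:radius} give
\[
\frac{f(x_1)}{R^2}=\frac1{3(1+6\sigma)}\approx0.290,
\]
whereas~\eqref{eq:intended} allows only $40/162\approx0.247$.

The discrepancy grows with $p$ and $k$. For $p=100$ and $k=10^6$, the right side
of~\eqref{eq:intended} is about $2.5\times10^{-7}$. By~\eqref{eq:sigma} and
Theorem~\ref{thm:upper}, the true value lies between $3.1\times10^{-5}$ and $10^{-2}$.

\section{Conclusion}

The worst-case error of cyclic BCD after $k$ cycles is of order $L_cR^2\min\{1,p^2/k\}$,
and both directions have short elementary proofs. The theorem of~\cite{shi} is false as
printed. With its index corrected, it holds for $p=1$ (Appendix~\ref{app:one}) and fails
for every $p\ge9$. We have not decided~\eqref{eq:intended} for $2\le p\le8$, and we have
not determined the exact value of $W_p(k)$ for $p\ge2$ and $k\ge1$.

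\appendix

\section{Proofs of Lemmas~\ref{lem:cross} and~\ref{lem:start}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
By~\eqref{eq:lip},
\[
E(x+\U_jh,x)=\int_0^1\ve{\nabla_jf(x+\theta\U_jh)-\nabla_jf(x)}{h}\,d\theta
\le\tfrac12L_j\|h\|^2,
\]
which is~\eqref{eq:a}. Next put $u=\nabla_if(y)-\nabla_if(x)$ and $z=y-\U_iu/L_i$.
Convexity, the definition of $E$ and~\eqref{eq:a} give
\[
0\le E(z,x)=E(y,x)+\ve{\nabla f(y)-\nabla f(x)}{z-y}+E(z,y)
\le E(y,x)-\frac{\|u\|^2}{L_i}+\frac{\|u\|^2}{2L_i},
\]
which is~\eqref{eq:b}. Taking $y=x+\U_jh$ in~\eqref{eq:b} and applying~\eqref{eq:a}
gives~\eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Take $x_*\in X_*(f)$, a block $j$ with $L_j=L_{\min}$, and $h\in\mathbb{R}^{D_j}$ with
$\frac12L_j\|h\|^2=\delta_0$. Since $\nabla f(x_*)=0$, \eqref{eq:a} gives
$f(x_*+\U_jh)\le f_*+\delta_0=f(x_0)$. Hence $\|h\|\le R$.
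\end{proof}

\section{The case of one block}\label{app:one}

For $p=1$, the bound~\eqref{eq:intended} follows from the theorem of Drori and
Teboulle~\cite{drori}. For completeness we give a short proof, following the elementary
approach of Teboulle and Vaisbourd~\cite{teboulle}.

Let $L_c=1$, fix $x_*\in X_*(f)$, and put $g_j=\nabla f(x_j)$ and $r_j=\|x_j-x_*\|$.
Applying~\eqref{eq:b} with $(y,x)=(x_*,x_j)$ and with $(y,x)=(x_j,x_{j+1})$ gives
\begin{align}
2\delta_j&\le2\ve{g_j}{x_j-x_*}-\|g_j\|^2=r_j^2-r_{j+1}^2,\label{eq:gd1}\\
\delta_j-\delta_{j+1}&\ge\tfrac12\|g_j\|^2+\tfrac12\|g_{j+1}\|^2.\label{eq:gd2}
\end{align}
Convexity gives $\delta_j-\delta_{j+1}\le\|g_j\|^2$, so $\|g_{j+1}\|\le\|g_j\|$
by~\eqref{eq:gd2}. Using~\eqref{eq:gd2} again,
$\delta_j\ge\delta_k+(k-j)\|g_k\|^2$ for $j\le k$. Summing~\eqref{eq:gd1} over $j<k$
yields
\[
r_0^2\ge2k\delta_k+k(k+1)\|g_k\|^2+r_k^2 .
\]
On the other hand, \eqref{eq:gd1} at $j=k$ yields
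\[
2(k+1)\delta_k\le2(k+1)\|g_k\|r_k-(k+1)\|g_k\|^2\le k(k+1)\|g_k\|^2+r_k^2 .
\]
Hence $(4k+2)\delta_k\le r_0^2\le R^2$. Together with~\eqref{eq:huber}, this shows that
$W_1(k)=1/(4k+2)$.

\end{document}
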